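# Synthesising Observations in Epistemic Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic CTL\*KΔ of Barrière, Maubert, Murano and Rubin, an agent with synchronous perfect recall can switch to an observation listed in the model. We ask whether a suitable observation exists at all, and add a quantifier over *sensors*, which are arbitrary functions from histories to signals. For one agent and finite models we prove that finite-state sensors always suffice and that model checking is nevertheless undecidable. It is Ackermann-complete when the quantifier is applied only to safety formulas.

Both lower bounds hold for fixed formulas. With persistent faults and a known initial state, the existence of a sensor that keeps a secret is in EXPTIME if faults must be detected eventually, Ackermann-complete if they must be detected by given deadline states, and undecidable if both are required. When sensors may make private random choices, model checking the whole one-agent logic becomes decidable, in time exponential in the model. For several agents whose sensors are chosen once, the finite-state theorem and the decidability of safety hold if the agents' views are nested. Both fail for two agents with private sensors.

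## 1 Introduction

The designer of a system decides what its users can see. Requirements on this decision pull in opposite directions: an operator has to learn of faults, and must not learn secrets. Epistemic temporal logics express both kinds of requirement, but they take the agents' observations as part of the input.

Barrière, Maubert, Murano and Rubin [2] brought observations into the language. Their operator $\Delta^o$ makes an agent switch to observation $o$ while she keeps what she has learned. They solve the model-checking problem and apply it to security levels and to sensor configurations for diagnosis. This lets one evaluate a proposed observation. When every proposal fails, it does not tell whether the requirements can be met at all.

We study that question through a new operator $\nabla^o$, read "there is a sensor such that, once the agent observes the system through $o$ and this sensor, …". A sensor watches the system from the moment it is installed and sends a signal at each step. It cannot act on the system, and the agent knows how it works. For instance,
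$$\nabla^o\big(\mathsf{AG}(f\to \mathsf{AF}\,\mathsf Kf)\wedge \mathsf{AG}\,\neg \mathsf Kp\big)$$
says that some sensor eventually discloses every fault $f$ and never discloses the secret $p$.

Earlier work on the design of observations selects a static set of sensors [3], or switches sensors on and off according to what has been observed so far [4, 5]. In the second case the agent always knows which observation is in force, and the problem is a finite game on information sets. Policies that release or edit events have been studied for opacity [21, 10], and nondeterministic edit functions are known to be stronger than deterministic ones [10]. Quantification over information change also appears, without time, in arbitrary public announcement logic [1].

The closest results concern protocol synthesis from knowledge-based specifications. This is decidable for one agent [19]. Van der Meyden and Wilke [20] proved it undecidable for an omniscient agent and a blind one, using lossy counter machines. We borrow their idea of storing counters in an agent's uncertainty. Their agents act on the system, whereas a sensor can only decide what is disclosed.

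Our results are the following.

- Whenever some sensor satisfies a formula, a finite-state sensor does (Theorem 9).
- Model checking is Ackermann-complete if $\nabla$ is applied only to safety formulas (Theorem 12).
- For persistent faults and a known initial state, combining opacity with eventual detection, with detection by a deadline, or with both gives a problem that is respectively in EXPTIME, Ackermann-complete, or undecidable (Theorem 13).
- With noisy sensors, model checking the full logic is decidable (Theorem 16).

These results are for one agent. Section 8 treats several agents whose sensors are chosen once.

## 2 CTL\*KΔ∇

### 2.1 Notation

For a word $w=w_0\dots w_n$ we write $|w|=n+1$ and $\mathrm{last}(w)=w_n$. The prefix ending at position $i$ is $w_{\le i}$, and the suffix starting there is $w_{\ge i}$. ACK is the class of problems solvable in time $\mathrm{Ack}(g(n))$ for some primitive recursive $g$, where $\mathrm{Ack}$ is the Ackermann function [17]. Ackermann-complete means complete for this class.

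### 2.2 Syntax

Fix a set of atomic propositions and a finite set $\mathcal O$ of observations.

**Definition 1 (Syntax).** History formulas $\varphi$ and path formulas $\psi$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid \mathsf A\psi\mid \mathsf K\varphi\mid\Delta^o\varphi\mid\nabla^o\varphi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid \mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$

The duals of $\mathsf A$, $\mathsf K$ and $\mathsf U$ are written $\mathsf E$, $\hat{\mathsf K}$ and $\mathsf R$. The operators $\mathsf F$ and $\mathsf G$ are defined as usual.

### 2.3 Semantics

A *model* is a tuple $M=(S,T,V,\{\sim_o\}_{o\in\mathcal O},s_\iota,o_\iota)$. It has a finite set of states $S$, a left-total transition relation $T$, a valuation $V$, an equivalence $\sim_o$ on $S$ for each observation, an initial state and an initial observation. A *path* is an infinite sequence of states that follows $T$, and a *history* is a nonempty finite prefix of a path. The *children* of a history $h$ are the histories $ht$ with $t\in S$.

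**Definition 2 (Sensors).** A *sensor* is a function $\sigma$ from histories to some set of signals. It is *finite-state* if a finite Mealy machine that reads states computes it. We write $h\approx_{o,\sigma}h'$ if $|h|=|h'|$ and, for all $i<|h|$,
$$h_i\sim_o h'_i\quad\text{and}\quad\sigma(h_{\le i})=\sigma(h'_{\le i}).$$

Formulas are evaluated relative to the agent's current indistinguishability relation $\approx$. A change to $(o,\sigma)$ at time $n$ produces the relation $\approx[o,\sigma,n]$. It relates two histories $g,g'$ of length greater than $n$ if $g_{\le n}\approx g'_{\le n}$ and $g_{\ge n}\approx_{o,\sigma}g'_{\ge n}$. Thus the agent remembers the past, but the new sensor has no access to it.

**Definition 3 (Natural semantics).** Atoms, Boolean connectives and temporal operators are interpreted as in CTL\*, with $\mathsf A$ ranging over the paths that extend the current history. Moreover:

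- $h,\approx\ \models \mathsf K\varphi$ if $h',\approx\ \models\varphi$ for all $h'\approx h$;
- $h,\approx\ \models\Delta^o\varphi$ if $h,\approx[o,\sigma,|h|-1]\models\varphi$ for a constant sensor $\sigma$;
- $h,\approx\ \models\nabla^o\varphi$ if $h,\approx[o,\sigma,|h|-1]\models\varphi$ for some sensor $\sigma$.

We write $M\models\varphi$ if $s_\iota,\approx_{o_\iota,\sigma}\ \models\varphi$ for a constant sensor $\sigma$.

On formulas without $\nabla$ this is the semantics of [2]. A *class* is an equivalence class of the current relation. The *information set* at $h$ is the set of last states of the histories in its class.

### 2.4 Examples of observation synthesis

**Example 4 (Histories are a resource).** Suppose that, before the next signal, the agent considers three histories possible, ending in states $a$, $b$ and $c$. We want the signal to establish
$$(\mathsf K\neg a\vee \mathsf K\neg c)\wedge\neg \mathsf Ka\wedge\neg \mathsf Kc .$$
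The histories ending in $a$ and $c$ must get different signals, and each must share its signal with a history ending in $b$. This is impossible. It becomes possible if two histories end in $b$, although the information set is the same.

**Example 5 (Secure diagnosis).** A *diagnosis model* has propositions $f$ (fault), $d$ (deadline) and $p$ (secret). Successors of faulty states are faulty, and $d$ implies $f$. The initial state is not faulty and is alone in its class for $o=o_\iota$. Let
$$\mathrm{Op}=\mathsf{AG}\,\neg \mathsf Kp,\qquad \mathrm{Diag}=\mathsf{AG}(f\to \mathsf{AF}\,\mathsf Kf),\qquad \mathrm{Dl}=\mathsf{AG}(d\to \mathsf Kf).$$
These express opacity, diagnosability [16] and detection by a deadline. The conjunction of the last two is a form of safe diagnosability [14].

### 2.5 Model-checking problem

The model-checking problem asks whether $M\models\varphi$. Its core is the following problem.

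**Definition 6 (Observation synthesis).** An *instance* is a tuple $(M,I,s,o,\varphi)$ with $s\in I\subseteq S$. Let $H_I$ be the set of histories that start in $I$. A *solution* is a sensor $\sigma$ such that $\varphi$ holds at $s$ under the restriction of $\approx_{o,\sigma}$ to $H_I$.

**Lemma 7.** *Let $I$ be the information set at $h$ under $\approx$. Then $h,\approx[o,\sigma,|h|-1]\models\varphi$ if and only if $\sigma$ solves $(M,I,\mathrm{last}(h),o,\varphi)$. In particular, the truth of $\Delta^o\varphi$ and of $\nabla^o\varphi$ depends only on $\mathrm{last}(h)$ and $I$.*

*Proof.* We use induction on the nesting depth of $\Delta$ and $\nabla$. Let $n=|h|-1$, and consider the map $g\mapsto g_{\ge n}$ on the extensions of histories equivalent to $h$. It preserves last states and commutes with appending a state. It sends each class of $\approx[o,\sigma,n]$ onto a class of $\approx_{o,\sigma}$ in $H_I$, so it also preserves information sets. By the induction hypothesis it preserves the subformulas of $\varphi$ that begin with $\Delta$ or $\nabla$. A structural induction over the remaining operators shows that it preserves $\varphi$. ∎

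**Model-checking approach.** Call a predicate of the current state and information set a *test*. By Lemma 7, subformulas that begin with $\Delta$ or $\nabla$ are tests, and we can tabulate them from the inside out. From now on, the formula of an instance is therefore a CTL\*K formula with tests.

A tabulated test is a Boolean combination of formulas $t$ and $\mathsf K\neg t$, where $t$ names a state. So the algorithm of [2] tabulates $\Delta^o\varphi$. Tabulating $\nabla^o\varphi$ amounts to solving at most $|S|\,2^{|S|}$ instances.

A *safety formula* is one whose negation normal form, with tests treated as atoms, has no temporal operators other than $\mathsf X$ and $\mathsf R$. The *safety fragment* consists of the formulas in which every $\nabla$ is applied to a safety formula. It places no other restriction on negation, nesting or temporal operators.

## 3 Labellings

We replace the formula by conditions on labels. The lemma below adapts a standard construction for CTL\* [7], and is proved in Appendix A.

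**Lemma 8.** *From an instance one can compute:*

- *a set $\Lambda$ of at most $|S|\cdot2^{2^{O(|\varphi|)}}$ labels, each with a state $\mathrm{st}(\ell)$ and a priority;*
- *subsets $\Lambda_0,\Lambda_\varphi\subseteq\Lambda$ and a family $\mathcal K$ of subsets of $\Lambda$;*
- *a relation $\to$ on $\Lambda$ such that $\ell\to\ell'$ implies $\mathrm{st}(\ell)\,T\,\mathrm{st}(\ell')$;*
- *for each label, a family of subsets of $\Lambda$, called its demands.*

*A sensor is a solution if and only if there is a map $\lambda:H_I\to\Lambda$ with $\mathrm{st}(\lambda(h))=\mathrm{last}(h)$ that satisfies the following conditions.*

- **(L1)** *$\lambda(t)\in\Lambda_0$ for all $t\in I$, and $\lambda(s)\in\Lambda_\varphi$.*
- **(L2)** *$\lambda(h)\to\lambda(h')$ for every child $h'$ of $h$, and every demand of $\lambda(h)$ contains the label of some child of $h$.*
- **(L3)** *$\lambda(C)\in\mathcal K$ for every class $C$.*
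- **(L4)** *The priorities along every path satisfy the parity condition.*

*For each successor $t$ of $\mathrm{st}(\ell)$, the set of labels with state $t$ is a demand of $\ell$. If $\varphi$ is a safety formula, (L4) can be omitted.*

**Ranks.** We express (L4) with signatures [6]. There are a well-order $(W,\le)$ and, for each priority $c$, a relation $\rhd_c$ on $W$ with two properties.

- **(R1)** If $a'\ge a\rhd_c b\ge b'$, then $a'\rhd_c b'$.
- **(R2)** In a countable graph with priorities, all infinite paths satisfy the parity condition if and only if there is a *ranking*. This is a map $\rho$ into $W$ with $\rho(u)\rhd_c\rho(v)$ for every edge $(u,v)$, where $c$ is the priority of $u$.

Concretely, $W$ consists of tuples of countable ordinals in lexicographic order. The relation $\rhd_c$ compares their truncations at $c$, strictly when $c$ is odd.

## 4 Finite-state sensors

By Example 4, a sensor may depend on how many histories the agent considers possible, and this number is unbounded. Still, finite memory is enough.

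**Theorem 9.** *Every instance that has a solution $\sigma$ has a finite-state solution, which uses only signals of $\sigma$. Hence the semantics of CTL\*KΔ∇ is unchanged if $\nabla$ ranges over finite-state sensors.*

**Foldings.** For a quasi-order $Q$, let $\mathrm{Sur}(Q)$ be the set of finite nonempty multisets over $Q$. Put $A\le B$ if there is a surjection $g$ from the occurrences in $B$ onto those in $A$ such that $g(b)\le b$ for all $b$.

We use the following facts about better-quasi-orders (bqos).

- Every infinite sequence $x_0,x_1,\dots$ in a bqo has indices $i<j$ with $x_i\le x_j$.
- Finite orders and well-orders are bqos. Bqos are closed under finite products, suborders and enlarging the order relation.
- If $Q$ is a bqo, so are its finite multisets, where $A\le B$ means that some injection sends each $a\in A$ to an element of $B$ above it [13].
- If $Q$ is a bqo, so are its finite subsets, where $A\le B$ means that each element of $B$ is above some element of $A$ [11].

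**Lemma 10.** *If $Q$ is a bqo, then so is $\mathrm{Sur}(Q)$.*

*Proof.* The intersection of the last two orders is a bqo on multisets, being a suborder of their product. If $A\le B$ in both, invert the injection on its image, and send every other element of $B$ to an element of $A$ below it. This gives the required surjection. So the order of $\mathrm{Sur}(Q)$ contains a bqo. ∎

*Proof of Theorem 9.* Take $\lambda$ from Lemma 8 and a ranking $\rho$ of $H_I$. A *folding* of a class $C'$ onto a class $C$ is a surjection $g:C'\to C$ with
$$\lambda(g(h))=\lambda(h)\quad\text{and}\quad\rho(g(h))\le\rho(h).$$
Order $\Lambda\times W$ by equality on labels and by $\le$ on ranks. Then a folding exists exactly when $C\le C'$ in $\mathrm{Sur}(\Lambda\times W)$.

By perfect recall the classes form a forest, and each of its levels is finite. Call a class *foldable* if it folds onto a strict ancestor, and fix one such folding for each foldable class. Let $H^\circ$ be the union of the classes that are not foldable and have no foldable ancestor. By Lemma 10, every infinite branch contains a foldable class. By König's lemma, $H^\circ$ is finite. This cut is the analogue of the finite reachability tree of a well-structured system [9].

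We define a Mealy machine whose memory, after the first step, is an element of $H^\circ$. On the first state $t$ it outputs $\sigma(t)$ and stores $t$. With memory $u$ and next state $t$ it outputs $\sigma(ut)$. If $ut\in H^\circ$, it stores $ut$. Otherwise the class of $ut$ is foldable and all its strict ancestors lie in $H^\circ$, and the machine stores the image of $ut$ under the fixed folding.

Let $\sigma'$ be this sensor, and let $\mu(h)$ be its memory after $h$. By construction,
$$\lambda(\mu(ht))=\lambda(\mu(h)t)\quad\text{and}\quad\rho(\mu(ht))\le\rho(\mu(h)t).\tag{1}$$
In particular, $\mu$ preserves last states.

We claim that $\mu$ sends every $\sigma'$-class *onto* a $\sigma$-class. On histories of length one, $\mu$ is the identity. For the inductive step, the $\sigma'$-class of $ht$ consists of the histories $h't'$ with
$$h'\approx_{o,\sigma'}h,\qquad t'\sim_o t,\qquad \sigma(\mu(h')t')=\sigma(\mu(h)t).$$
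By induction, the map $h't'\mapsto\mu(h')t'$ sends this set onto the $\sigma$-class of $\mu(h)t$. The machine then either keeps that whole class or applies one folding to all of it. Foldings are surjective, so the claim follows.

Now consider the labelling $\lambda\circ\mu$ under $\sigma'$. Condition (L1) is unchanged. By (1), the children of $h$ carry the same labels as those of $\mu(h)$, which gives (L2). The claim gives (L3). By (1) and (R1), $\rho\circ\mu$ is a ranking, which gives (L4). So $\sigma'$ is a solution. The second statement follows by Lemma 7. ∎

**Corollary 11.** *The solvable instances, with tests given by tables, are recursively enumerable.*

*Proof.* Enumerate the Mealy machines. In the product of $M$ with a machine, the last signal is part of the state, so the sensor becomes an ordinary observation. The algorithm of [2] then checks whether it is a solution. ∎

## 5 Model checking the safety fragment

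**Theorem 12.** *Model checking the safety fragment of CTL\*KΔ∇ is Ackermann-complete.*

The lower bound is part of Theorem 13. For the upper bound, it suffices to decide in ACK the instances whose formula is a safety formula.

**Decision procedure.** A *partial solution of depth $N$* consists of a sensor and a labelling on the histories in $H_I$ of length at most $N$. It must satisfy (L1), (L3), and (L2) at histories of length less than $N$. Up to renaming signals there are finitely many candidates. The procedure tests whether a partial solution exists, for the value of $N$ given below.

**Algorithm correctness.** Every solution restricts to a partial solution. Conversely, take a partial solution and a branch $C_1,\dots,C_N$ of its classes. Since (L4) is not needed, foldings need only preserve labels.

Associate with $C_i$ the set $\lambda(C_i)$ and the vector in $\mathbb N^\Lambda$ that counts its labels. The entries of this vector are at most $|S|^i$. If $i<j$, the two sets are equal and the vector of $C_i$ is below that of $C_j$, then $C_j$ folds onto $C_i$.

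A branch without a foldable class is therefore a sequence with no increasing pair, and with exponentially bounded entries, in a disjoint union of $2^{|\Lambda|}$ copies of $\mathbb N^\Lambda$. Such sequences have length at most $\mathrm{Ack}(g(|\Lambda|+|S|))$ for a fixed primitive recursive $g$ [8, 17]. Let $N$ exceed this bound by one. Then $H^\circ$ contains only histories of length less than $N$. The construction of Theorem 9 thus uses only the partial solution, and turns it into a solution.

**Complexity analysis.** The exhaustive search takes time elementary in $N$ and the size of the instance. Model checking makes exponentially many such searches, so it is in ACK. ∎

## 6 Diagnosability and opacity

We now classify the requirements of Example 5. In each case the formula is fixed and only the model varies.

**Theorem 13.** *On diagnosis models, model checking*

1. *$\nabla^o(\mathrm{Op}\wedge\mathrm{Diag})$ is in EXPTIME;*
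2. *$\nabla^o(\mathrm{Op}\wedge\mathrm{Dl})$ is Ackermann-complete;*
3. *$\nabla^o(\mathrm{Op}\wedge\mathrm{Diag}\wedge\mathrm{Dl})$ is $\Sigma^0_1$-complete, hence undecidable.*

The *word* of a history is its sequence of $\sim_o$-classes. An *alarm* is a sensor with signals 0 and 1 that outputs 1 only on faulty histories and never returns to 0. We call a history *silent* if its signal is 0, and *alarmed* otherwise. Under an alarm, two histories are equivalent exactly when they have the same word and are either both silent or were first alarmed at the same time. In particular, $\mathsf Kf$ holds at every alarmed history.

### 6.1 Without deadlines

*Proof of Theorem 13(1).* Call an alarm *batched* if some finite words are designated as *flushes*, in such a way that:

- every infinite word has infinitely many prefixes that are flushes;
- the signal changes only at flushes;
- a history that is faulty at one flush is alarmed by the next.

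Every batched alarm satisfies Diag.

Conversely, let $\sigma$ be any solution, and call a history *detected* if $\mathsf Kf$ holds there under $\sigma$. Extensions of detected histories are detected. Fix an infinite word and a time $n$. By Diag and König's lemma, there is a least $n'>n$ such that every history that follows the word up to time $n'$, and was faulty at time $n$, is detected. This $n'$ is determined by the word up to time $n'$. Iterating from $n=0$ defines the flushes.

Raise the alarm at the first flush at which the history is detected. This alarm is batched. Its signal depends only on the $\sigma$-class, so its classes are unions of $\sigma$-classes, and it satisfies Op.

It remains to decide whether some batched alarm satisfies Op. We use a game with positions $(J,v)$, which describe the silent histories of the current word. The set $J$ contains the last states of those that were already faulty at the previous flush. The vector $v\in\{0,1,2\}^S$ counts the others by last state, with counts truncated at 2. Initially $J=\emptyset$, and $v$ counts the single history $s_\iota$.

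In each round Adam chooses the next $\sim_o$-class, which determines the updates of $J$ and $v$. Eve then waits or flushes. To flush, she chooses sets $Y$ (alarmed) and $Z$ (kept silent). Their union must be the set of faulty states with $v>0$, and $v$ must equal 2 on $Y\cap Z$. The newly alarmed class has information set $J\cup Y$. The next position consists of $Z$ and the restriction of $v$ to non-faulty states.

Call a set *revealing* if it is nonempty and all its states satisfy $p$. Eve loses if the silent information set is revealing, initially or after one of her moves. She also loses if she alarms a set $J\cup Y$ that is revealing, or that becomes so under some sequence of further $o$-observations. Otherwise she wins if she flushes infinitely often.

A batched alarm that satisfies Op gives a winning strategy. Conversely, an alarm can carry out any winning strategy, because every state in $Y\cap Z$ ends at least two available histories. The game is a Büchi game of exponential size. ∎

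### 6.2 With deadlines

A *reset machine* is a finite directed graph with an initial vertex, in which each edge increments, decrements or resets one counter. Counters start at zero, and a counter at zero cannot be decremented. An edge $e'$ *follows* $e$ if it starts where $e$ ends. We may assume that the initial vertex has a single outgoing edge $e_1$, which is a reset. An infinite run is *recurrent* if it resets every counter infinitely often.

**Lemma 14.** *For reset machines, the existence of an infinite run is Ackermann-hard, and the existence of a recurrent run is $\Sigma^0_1$-hard.*

*Proof.* The first statement is the Ackermann-hardness of termination [18]. For the second we use the budget technique for lossy machines [12]. Take a deterministic Minsky machine with counters $c_1,c_2$, and add counters $c_3,c_4$. The reset machine increases $c_3$ arbitrarily and then repeats the following loop.

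1. Simulate the Minsky machine until it halts. Each increment first takes a unit from $c_3$, and each decrement then returns one. The zero branch of a test resets the tested counter.
2. Move any number of units from $c_1,c_2,c_3$ to $c_4$, and reset $c_1,c_2,c_3$.
3. Move any number of units from $c_4$ to $c_3$, and reset $c_4$.

If the Minsky machine halts, a large enough initial budget gives a recurrent run. Conversely, a recurrent run completes the loop infinitely often. The sum of the counters never grows from one iteration to the next, so some iteration preserves it. In that iteration only counters at zero are reset, so the halting computation is genuine. ∎

**The model.** Given a reset machine $\mathcal R$, we build a diagnosis model $M_{\mathcal R}$ of polynomial size. A counter will be represented by a number of silent histories.

The difficulty is that the system chooses the next edge, and the sensor cannot stop it. We therefore let the sensor bet against all edges but one. If the system takes an edge that was bet against, the sensor gains a joker, which meets all its later obligations. The *tokens* are
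$$\mathit{gen},\ \mathit{due},\ \mathit{blank},\ \mathit{joker},\ \mathit{receipt},\ \mathit{bet}_e,\ \mathit{unit}_c,\ \mathit{debt}_c,$$
for edges $e$ and counters $c$. There is a state $(e,z)$ for each edge $e$ and token $z$. When $e'$ follows $e$, there is a transition from $(e,z)$ to $(e',z')$ in these cases:

| $z$ | $z'$ |
|---|---|
| $\mathit{gen}$ | $\mathit{gen}$, $\mathit{due}$, $\mathit{blank}$, every $\mathit{debt}_c$, and every $\mathit{bet}_{e''}$ such that $e''$ follows $e'$ |
| $\mathit{gen}$ | $\mathit{unit}_c$, if $e'$ increments $c$ |
| $\mathit{unit}_c$ or $\mathit{debt}_c$ | the same token, unless $e'$ resets $c$ |
| $\mathit{blank}$ or $\mathit{bet}_{e'}$ | $\mathit{joker}$ |
| $\mathit{joker}$ or $\mathit{receipt}$ | $\mathit{receipt}$ |

A separate initial state $s_\iota$ has the successors that the table gives for $z=\mathit{gen}$ and $e'=e_1$.

An *audit* of $e$ is a triple $\tau=(e,Y,Z)$, where $(Y,Z)$ is one of the following pairs:

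- $(\{\mathit{due}\},\{\mathit{blank}\})$;
- $(\{\mathit{due}\},\{\mathit{bet}_{e'}: e'\text{ follows }e\})$;
- $(\{\mathit{due}\},\{\mathit{unit}_c\})$, if $e$ decrements $c$;
- $(\{\mathit{debt}_c: c\text{ a counter}\},\{\mathit{receipt}\})$;
- $(\emptyset,\text{all tokens})$, which makes $T$ left-total.

Each audit has two sink states, $(\tau,\mathit{secret})$ and $(\tau,\mathit{cover})$, with self-loops. The state $(e,z)$ has a transition to the first if $z\in Y$, and to the second if $z\in Z\cup\{\mathit{gen},\mathit{joker}\}$.

The observation $o$ isolates $s_\iota$ and otherwise reveals exactly the first component of the state. Proposition $f$ holds everywhere except at $s_\iota$ and the states $(e,\mathit{gen})$. Proposition $d$ holds at the states $(e,\mathit{due})$, and $p$ at the states $(\tau,\mathit{secret})$.

**Lemma 15.** *$M_{\mathcal R}\models\nabla^o(\mathrm{Op}\wedge\mathrm{Dl})$ if and only if $\mathcal R$ has an infinite run. $M_{\mathcal R}\models\nabla^o(\mathrm{Op}\wedge\mathrm{Diag}\wedge\mathrm{Dl})$ if and only if $\mathcal R$ has a recurrent run.*

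*Proof.* Outside the sinks, we identify words with sequences of edges, and we refer to a history by its last token.

*From sensors to runs.* Let $\sigma$ satisfy Op and Dl. Let $P_w$ be the class of the unique $\mathit{gen}$-history with word $w$, and let $P_\varepsilon=\{s_\iota\}$. Let $N_{we}$ be the set of children of members of $P_w$ that have word $we$. This set is a union of classes. It contains exactly one history for each of $\mathit{gen}$, $\mathit{due}$, $\mathit{blank}$, and $\mathit{bet}_{e'}$ with $e'$ following $e$. Opacity has the following consequence.

(∗) Suppose that $N_{we}$ contains no joker. Let $D\subseteq N_{we}$ be a class other than $P_{we}$, and let $\tau=(e,Y,Z)$ be an audit. If $D$ contains a token of $Y$, then it contains a token of $Z$.

Indeed, otherwise every extension of a member of $D$ into $\tau$ would end in $(\tau,\mathit{secret})$, and $\mathsf Kp$ would hold there.

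We build a run by induction, maintaining a finite run $w$ and a next edge $e$ such that:

- for each $c$, the number of $\mathit{unit}_c$-histories in $P_w$ is at most the value of $c$ after $w$;
- $N_{we}$ contains no joker and no receipt.

This holds for $w=\varepsilon$ and $e=e_1$. For the step, let $D$ be the class of the $\mathit{due}$-history in $N_{we}$. By Dl we have $D\neq P_{we}$. By (∗), $D$ contains the blank and some $\mathit{bet}_{e'}$ with $e'$ following $e$.

If $e$ decrements $c$, then $D$ also contains a $\mathit{unit}_c$. So $c$ is positive after $w$, and $P_{we}$ has fewer such units than $P_w$. For increments and resets, the table gives the bound on units directly. Thus $we$ is a run and the first condition is preserved. Finally, $P_{we}$ contains no blank, $\mathit{bet}_{e'}$, joker or receipt. Hence $N_{wee'}$ contains no joker or receipt.

We obtain an infinite run. By (∗), along this run every debt in $N_{we}$ stays in $P_{we}$. Suppose that some counter $c$ is never reset after step $n\ge1$. Consider the path that follows the run, moves to $\mathit{debt}_c$ at step $n$, and stays there. It is faulty from then on, but always equivalent to the $\mathit{gen}$-history, which violates Diag. So if $\sigma$ satisfies Diag, the run is recurrent.

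*From runs to sensors.* Let $e_1e_2\dots$ be an infinite run. We define an alarm whose signal does not change on entering or staying in a sink. For each nonempty edge word $w$, we choose the set $A_w$ of newly alarmed histories among those that have word $w$ and a silent parent.

- If $w=e_1\dots e_n$, then $A_w$ consists of $\mathit{due}$, $\mathit{blank}$ and $\mathit{bet}_{e_{n+1}}$, together with one $\mathit{unit}_c$ if $e_n$ decrements $c$.
- If $w$ is not a prefix of the run, then $A_w$ consists of everything except $\mathit{gen}$ and $\mathit{blank}$.

Along the run, induction shows that the silent units give exactly the counter values, so the required unit exists. It also shows that no joker or receipt is silent there. Off the run, $A_w$ always contains a joker. At the first deviation it comes from a silent bet, and afterwards from the previous silent blank.

Every $\mathit{due}$-history is alarmed, so Dl holds.

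For Op, let $h$ end in $(e,z)$, and let $(e,Y,Z)$ be an audit with $z\in Y$. It suffices to find a token of $Z\cup\{\mathit{gen},\mathit{joker}\}$ in the class of $h$.

- If $h$ is silent, its class contains $\mathit{gen}$.
- If $z=\mathit{due}$, its class is a set $A_w$, which contains such a token by construction.
- If $z$ is an alarmed debt, it was alarmed off the run together with a joker. The class of $h$ contains that joker or its receipt.

Suppose now that the run is recurrent, and consider a path that becomes faulty. If it enters a sink, then $o$ reveals the fault. Otherwise it eventually stays in one token, which is a unit, a debt or the receipt. If its word leaves the run, it is eventually alarmed. If its word is the run, recurrence excludes units and debts, and receipts are alarmed. So Diag holds. ∎

*Proof of Theorem 13(2) and (3).* The lower bounds follow from Lemmas 14 and 15. The upper bounds follow from Section 5 and Corollary 11. ∎

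It follows that the size of the smallest finite-state solution has no primitive recursive bound in case (2), and no computable bound in case (3). Otherwise, checking all machines up to the bound would contradict the lower bounds.

## 7 Noisy sensors

In Example 4, a sensor that tosses a private coin in state $b$ meets the requirement. We show that such coins also make the problem decidable.

Let $M^{(k)}$ be the model with states $S\times\{1,\dots,k\}$ in which transitions, valuation, observations and tests ignore the second component. A *noisy solution* of $(M,I,s,o,\varphi)$ is a solution of
$$(M^{(k)},\ I\times\{1,\dots,k\},\ (s,1),\ o,\ \varphi)$$
for some $k$. Knowledge keeps its qualitative meaning, so the bias of the coin is irrelevant. In the *noisy semantics*, $\nabla^o\varphi$ is the test that holds at $(s,I)$ when a noisy solution exists.

**Theorem 16.** *Under the noisy semantics, model checking CTL\*KΔ∇ is decidable, in time exponential in the model and triply exponential in the formula.*

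Lemma 8 applies to every $M^{(k)}$ with the same labels, which record only the first component of the state. As in [19], we would like to describe a class by its set of labels. However, histories with the same label may now have different futures, and merging them can create paths that violate (L4). We keep two representatives of each label. The one of least rank supplies successors, and the one of greatest rank supplies predecessors.

**The game.** Let $\Gamma=\Lambda\times\{\min,\max\}$. Its elements inherit states, priorities and demands from their labels. A *position* is a nonempty set $B\subseteq\Gamma$ whose states are pairwise $\sim_o$-equivalent and whose set of labels is in $\mathcal K$. It is *initial* if its labels are in $\Lambda_0$ and its states are in $I$.

At $B$, Adam chooses an element $\gamma\in B$ and a demand $D$ of $\gamma$. Eve chooses a position $B'$ and a relation $G\subseteq B\times B'$ such that:

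- the labels of every pair in $G$ are related by $\to$;
- every element of $B'$ has a $G$-predecessor;
- $\gamma$ has a $G$-successor whose label is in $D$.

Eve loses if she cannot move. She wins an infinite play with relations $G_1,G_2,\dots$ if every sequence $\gamma_0\,G_1\,\gamma_1\,G_2\,\gamma_2\cdots$ satisfies the parity condition.

**Lemma 17.** *A noisy solution exists if and only if the initial positions that are winning for Eve together contain an element with state $t$ for each $t\in I$, and an element with state $s$ and label in $\Lambda_\varphi$.*

*Proof.* Take a noisy solution, with labelling $\lambda$ and ranking $\rho$. Classes are finite. So for each class $C$ and each $\ell\in\lambda(C)$, we can choose histories $h^{\min}_{C,\ell}$ and $h^{\max}_{C,\ell}$ of least and greatest rank among those in $C$ with label $\ell$.

Eve maintains a class $C$ such that the position is $\lambda(C)\times\{\min,\max\}$. If Adam chooses $(\ell,x)$ and $D$, she takes a child of $h^{\min}_{C,\ell}$ with label in $D$ and moves to its class $C'$. She puts two kinds of pairs in $G$, for both values of $y$:

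1. $((\ell,y),(\ell',\min))$, whenever $h^{\min}_{C,\ell}$ has a child $u\in C'$ with label $\ell'$;
2. $((\ell,\max),(\ell',y))$, whenever the parent $u$ of $h^{\max}_{C',\ell'}$ has label $\ell$.

The first kind meets the demand, and the second gives every element a predecessor. Let $c$ be the priority of $\ell$. In the two cases we have, respectively,
$$\rho(h^{y}_{C,\ell})\ge\rho(h^{\min}_{C,\ell})\rhd_c\rho(u)\ge\rho(h^{\min}_{C',\ell'}),$$
$$\rho(h^{\max}_{C,\ell})\ge\rho(u)\rhd_c\rho(h^{\max}_{C',\ell'})\ge\rho(h^{y}_{C',\ell'}).$$
By (R1), the ranks of the representatives form a ranking of the graph of the play. By (R2), Eve wins. The classes of histories of length one give the required initial positions.

Conversely, fix a winning strategy from each winning initial position. We assign to each history of $M^{(k)}$ a pair $(\pi,\gamma)$. Here $\pi$ is a finite play that follows these strategies, and $\gamma$ is an element of its last position whose state is the current state of $M$. The signal is $\pi$, and the label is that of $\gamma$.

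From $(\pi,\gamma)$, an *option* for a successor state $t$ is a pair $(\pi',\gamma')$ such that $\pi'$ extends $\pi$ by one round of the strategy, the relation chosen in that round contains $(\gamma,\gamma')$, and $\gamma'$ has state $t$. There is at least one option, because Adam may demand state $t$. The number of options has a bound independent of $\pi$. For $k$ large enough, we can therefore distribute the options over the $k$ values of the coin so that each is used. We do the same at the first step with the elements of the winning initial positions, giving $(s,1)$ a label in $\Lambda_\varphi$.

A play determines all earlier signals and $\sim_o$-classes, so the histories with signal $\pi$ form one class. Every element has a predecessor and every option is used. By induction, these histories therefore carry exactly the elements of the last position of $\pi$. This gives (L3). Conditions (L1) and (L2) hold by the rules of the game, and (L4) holds because the strategies are winning. ∎

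**Complexity analysis.** A nondeterministic Büchi automaton of size polynomial in $|\Gamma|$ recognises the infinite plays that Eve loses, by guessing a sequence that violates the parity condition. Determinisation [15] yields a parity game of size $2^{\mathrm{poly}(|\Gamma|)}$ with polynomially many priorities, which can be solved in time $2^{\mathrm{poly}(|\Gamma|)}$. We have $|\Gamma|\le|S|\cdot2^{2^{O(|\varphi|)}}$, and each $\nabla$ requires exponentially many instances. The algorithm of [2] labels triples of a state, an information set and an observation, so it can read the tables as atoms and handles each $\Delta$ in exponential time. This proves Theorem 16. ∎

By Theorem 9, applied to $M^{(k)}$, a noisy solution can also be taken finite-state.

## 8 Multi-agent setting

We return to sensors without noise. An instance now has observations $o_1,\dots,o_m$ and a CTL\* formula with knowledge operators $\mathsf K_1,\dots,\mathsf K_m$, without $\Delta$ or $\nabla$. We look for sensors $\sigma_1,\dots,\sigma_m$, all installed at the start.

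### 8.1 Nested sensors

In the *nested* problem, agent $i$ sees $o_j$ and $\sigma_j$ for every $j\le i$. This describes a chain of security levels.

**Theorem 18.** *Every solvable nested instance has a finite-state solution. For safety formulas, solvability of nested instances is decidable.*

*Proof.* Lemma 8 holds with one family $\mathcal K_i$ for each agent. Call a class of agent $i$ an $i$-class. View an $m$-class as a multiset over $\Lambda\times W$, and an $i$-class with $i<m$ as the multiset of the $(i+1)$-classes that it contains. A 1-class is then an element of $\mathrm{Sur}^m(\Lambda\times W)$, which is a bqo by Lemma 10.

If $C\le C'$ in this order, the nested surjections combine into a folding of $C'$ onto $C$ that sends each $i$-class onto an $i$-class, for every $i$. Apply the construction of Theorem 9 to the forest of 1-classes, using only foldings of this kind. Each $i$-class lies within a single 1-class. So the induction in that proof shows, for each $i$, that $\mu$ sends new $i$-classes onto old ones. The rest of the proof is unchanged.

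For a safety formula, ignore ranks and examine the partial solutions of depth $N=1,2,\dots$. Answer no if there is none. Answer yes if there is one in which every branch contains a foldable 1-class, since it yields a solution as in Section 5.

To see that this stops, name the signals at length $n$ by numbers up to $|S|^n$. The partial solutions then form a finitely branching tree. If the answer is never no, König's lemma gives a solution. Its set $H^\circ$ is finite, so the answer is eventually yes. ∎

### 8.2 Private sensors

In the *private* problem, agent $i$ sees only $o_i$ and $\sigma_i$.

**Theorem 19.** *For two agents with private sensors, solvability is undecidable for safety formulas, and some solvable safety instances have no finite-state solution.*

*Proof.* Take a deterministic Turing machine started on an empty one-way tape. Use as tiles the windows of three consecutive cells that contain no halting state, with the first cell of the tape marked. This gives horizontal and vertical compatibility relations, a start tile $a_0$ and a blank tile $\square$ compatible with itself. The quadrant has a tiling with first row $a_0\square\square\cdots$ exactly when the machine never halts. In that case there is one in which column $j$ is blank in all rows $n<j$.

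Call the agents 0 and 1, and make both observations blind. The model has a root $s$, with $I=\{s\}$, and states $(a,x,b)$. Here $a$ is a tile, $x\in\{0,1,*\}$ is a mark and $b$ is a bit, and $x=*$ requires $a=\square$. The root leads to the states $(a_0,0,b)$ and $(\square,*,b)$. The other transitions are all those that respect vertical compatibility and never change a mark 0 or 1.

Let $m_x$ say that the mark is $x$, and let $r_a$ say that the current tile may stand to the right of $a$. Put $\mathit{live}=\neg \mathsf K_0b\wedge\neg \mathsf K_0\neg b$. Let $\theta$ be the conjunction of $\neg\mathit{live}\to \mathsf{AX}\neg\mathit{live}$ and, for all tiles $a$ and all $i\in\{0,1\}$,
$$(\mathit{live}\wedge m_i\wedge a)\to\Big(\hat{\mathsf K}_i(\mathit{live}\wedge\neg m_i)\ \wedge\ \mathsf K_i\big((\mathit{live}\wedge\neg m_i)\to r_a\big)\ \wedge\ \mathsf K_{1-i}\neg(\mathit{live}\wedge m_*)\Big).$$
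The specification is the safety formula $\mathsf{AX}\,\mathsf{AG}\,\theta\wedge \mathsf{EX}(m_0\wedge \mathsf{EG}\,\mathit{live})$.

Suppose that there is a tiling. Give column $j$ the mark $*$ in rows below $j$, and the mark $j\bmod 2$ from row $j$ on. On a history that spells column $j$ up to row $n$, whatever its bits, send agent $i$ the signal $\lfloor(\min(j,n+1)+i)/2\rfloor$. On all other histories, send a special signal together with the current bit. The live histories are then exactly the columns. For a column $j$ with mark $i$, agent $i$ confuses it only with column $j+1$, and the other agent at most with column $j-1$. So the specification holds.

Conversely, take a solution and a row number $n$. Start from a live history $h^0$ that reaches row $n$ and has mark 0 throughout. While $h^j$ ends with a mark $i\neq*$, choose a live history $h^{j+1}$ that is equivalent to it for agent $i$ and ends with a different mark. All these histories are live in every row, and $h^{j+1}$ never has mark $i$.

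In a row where $h^j$ has mark $i$, the second conjunct gives horizontal compatibility. In a row where it has mark $*$, the third conjunct prevents $h^{j+1}$ from having mark $1-i$, so both have mark $*$ and are blank. If the sequence stops, its last column is blank, and we continue with blank columns. This tiles rows $0,\dots,n$ with the required first row. Compactness gives a tiling of the quadrant.

Solvability is thus $\Pi^0_1$-hard. The existence of a finite-state solution is recursively enumerable, by the argument of Corollary 11 and the multi-agent algorithm of [2]. So the two properties differ. ∎

## 9 Conclusion and future work

Checking a given observation for one agent takes exponential time [2]. Deciding whether one exists is much harder, because a sensor without noise must share a limited supply of histories among the situations that it has to disguise. This supply is well-quasi-ordered, which gives finite-state sensors and an algorithm for safety. It can also store counters, which gives the lower bounds. Noise removes the shortage and makes the full one-agent logic decidable.

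Three questions remain open. We do not know the exact complexity of the nested safety problem with several agents, or whether the triple exponential in Theorem 16 is needed. We also do not know whether the two-representative argument extends to nested noisy sensors.

## A Proof of Lemma 8

Put $\varphi$ in negation normal form, and let $\mathit{Sub}$ be the set of its history subformulas, with tests treated as atoms. Each quantified path formula $\psi$ is an LTL formula that is positive in its maximal history subformulas. For each $\mathsf E\psi\in\mathit{Sub}$, take a Büchi automaton for $\psi$ over the alphabet $2^{\mathit{Sub}}$, with initial state $q_\psi$. Let $Q$ be the disjoint union of their state sets and $\delta$ the joint transition function. We have $|Q|=2^{O(|\varphi|)}$.

**Labels.** A *prelabel* is a triple $(t,X,R)$ with $t\in S$, $X\subseteq\mathit{Sub}$ and $R\subseteq Q\times Q$. We say that it *claims* the formulas in $X$. We require that claimed propositional literals hold at $t$, that both parts of a claimed conjunction are claimed, and that one part of a claimed disjunction is claimed. Its *active* automaton states are the second components of the pairs in $R$, together with the $q_\psi$ such that $\mathsf E\psi\in X$.

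Let $\Omega$ be the set of sequences $(X_0,R_0)(X_1,R_1)\cdots$ such that:

- if $\mathsf A\psi\in X_n$, then $X_nX_{n+1}\cdots$ satisfies $\psi$;
- every sequence $q_nq_{n+1}\cdots$ with $(q_i,q_{i+1})\in R_{i+1}$ for all $i\ge n$ visits accepting states infinitely often.

The complement of $\Omega$ has a Büchi automaton of size $2^{O(|\varphi|)}$, which guesses a violation. So $\Omega$ has a deterministic parity automaton $\mathcal D$ of doubly exponential size [15]. A *label* is a prelabel together with a state of $\mathcal D$, which gives its priority. The remaining data are as follows.

- $\Lambda_0$ contains the labels with $R=\emptyset$ whose state of $\mathcal D$ is reached from the initial one on $(X,R)$. The set $\Lambda_\varphi$ contains the labels that claim $\varphi$.
- Let $\ell$ and $\ell'$ have prelabels $(t,X,R)$ and $(t',X',R')$. Then $\ell\to\ell'$ if $t\,T\,t'$, the state of $\mathcal D$ is updated on $(X',R')$, and each $(q,q')\in R'$ has $q$ active in $\ell$ and $q'\in\delta(q,X)$.
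- A label has one demand for each active $q$, consisting of the labels whose $R$ contains a pair $(q,q')$. It also has the demand for each successor state described in the lemma.
- A set $L$ is in $\mathcal K$ if three conditions hold for every $\ell\in L$. If $\ell$ claims $\mathsf K\alpha$, then all labels in $L$ claim $\alpha$. If it claims $\hat{\mathsf K}\alpha$, then some label in $L$ claims $\alpha$. Every test or negated test that it claims is true of $(\mathrm{st}(\ell),\mathrm{st}(L))$.

**From labellings to solutions.** Assume (L1)–(L4). We show by induction that every claimed formula is true. Literals and Boolean connectives are immediate. Knowledge operators and tests follow from (L3). For $\mathsf A\psi$, use the first clause of $\Omega$ and the positivity of $\psi$. For $\mathsf E\psi$, follow the demands from $q_\psi$. This yields a path together with a run of the Büchi automaton on its claims. The run is accepting by the second clause of $\Omega$, so by positivity the path satisfies $\psi$. By (L1), $\varphi$ holds at $s$.

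**From solutions to labellings.** Let $X(h)$ be the set of subformulas true at $h$. Consider the graph with an edge from $(h,q)$ to $(ht,q')$ whenever $q'\in\delta(q,X(h))$. Call a vertex *good* if an accepting path starts there. From each good vertex, select the first edge of a shortest nonempty path to a good accepting vertex. Every infinite path of selected edges is accepting.

Let $R$ be empty on histories of length one. Let $R(ht)$ consist of the pairs $(q,q')$ such that $q$ is active at $h$ and the edge selected at $(h,q)$ leads to $(ht,q')$. By induction, $(h,q)$ is good whenever $q$ is active at $h$. Adding the states of $\mathcal D$ gives a labelling that satisfies (L1)–(L4).

**Safety formulas.** In this case the Büchi automata can be chosen with all states accepting, and each $\psi$ defines a topologically closed set. Hence $\Omega$ is closed. Remove the labels whose state of $\mathcal D$ accepts no word. Every finite sequence allowed by (L1) and (L2) then extends to a member of $\Omega$. So every allowed infinite sequence is in $\Omega$, and (L4) holds automatically. ∎
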